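# Asymmetric DQN with a Fixed Memory Can Unlearn an Exactly Representable Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric value-based methods train a partially observable agent by bootstrapping from values that depend on the hidden state. Their optimality theory assumes tables indexed by complete histories. We show that it does not extend to tables indexed by a fixed memory, even one that represents the optimal values exactly.

For two actions and a memory with $n$ values that represents $Q^*$ to accuracy $\varepsilon$, we prove that Asymmetric Action-Value Iteration, started at the optimal values, has worst-case policy loss exactly $\frac{2\varepsilon}{1-\gamma}\sum_{j=0}^{n-1}\big(\frac{\gamma}{1-\gamma}\big)^j$. The limiting loss of the symmetric iteration is at most $2\varepsilon/(1-\gamma)^2$.

For discounts close to one and exploration bounded away from zero, we then construct problems in which the memory is exact, yet sampling error makes tabular Asymmetric DQN permanently suboptimal with high probability. This happens from every initialization in the range of returns, including the optimum, provided the batches are polynomially large and the early ones are not exponentially large. Symmetric DQN is near-optimal on the same data.

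## 1 INTRODUCTION

An agent trained in simulation can be shown the hidden state of its environment, as long as its final policy does not depend on that state. Baisero, Daley, and Amato [2022] brought this idea to value-based learning. Their methods maintain a history value $Q$, which selects actions, and a history-state value $U$, which supplies the targets for both. They give optimality theorems for *Asymmetric Action-Value Iteration* (AAVI) and *Asymmetric Q-Learning* (AQL) on complete histories, and obtain *Asymmetric DQN* (ADQN) by adding function approximation. They claim no guarantee for this last step, but regard approximation as a separate issue from the use of the state.

Practical agents compress their histories, so it is natural to ask how much compression the theory tolerates. The mildest case is a lookup table indexed by a fixed memory that preserves $Q^*$. Symmetric Q-learning is known to work in this case. One might expect asymmetry to do at least as well, since state and memory together can evaluate the agent's policy without bias.

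We show that unbiased evaluation is itself a source of instability. The table $U$ records the full future cost of the agent's current mistakes. Avoiding that cost in one history can justify a larger mistake, and the memory forces the agent to repeat the larger mistake in other histories. This can happen once for every value of the memory. We prove three results.

1. **The exact amplification (Theorem 4.3).** We determine the worst-case loss of two-action AAVI started at the optimal values. For $\gamma>1/2$ it is exponential in the size of the memory. The lower bound holds from every initialization.
2. **The safe amount of asymmetry (Theorem 4.4).** Suppose the target puts weight $\theta$ on $U$ and $1-\theta$ on $Q$. A limiting loss of order $\varepsilon$, uniformly over memory sizes, is guaranteed if and only if $\gamma(1+\theta)<1$. At $\gamma=0.99$ this allows about one percent of asymmetry.
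3. **Permanent failure with an exact memory (Theorem 4.6 and Corollary 4.10).** For persistent exploration and discounts close to one, tabular ADQN and AQL can leave the optimum and never return. The result allows adaptive data collection. It requires batches of at least polynomial size that are not exponentially large early on or, for AQL, polynomially decaying stepsizes.

## 2 RELATED WORK

History-state values are due to Baisero and Amato [2022]. For agents with a fixed memory, Lambrechts et al. [2025] show that an asymmetric critic removes an aliasing term from actor-critic bounds, and Louette et al. [2026] show that a memory-state critic gives unbiased policy gradients. Cai et al. [2024] identify weaknesses of expert distillation and of vanilla asymmetric actor-critic, and give other algorithms with guarantees. These works do not analyze greedy asymmetric bootstrapping under a memory that preserves $Q^*$.

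The symmetric case is classical. Tsitsiklis and Van Roy [1996] bound the error of aggregated value iteration, and the case $\theta=0$ of Theorem 4.4(a) is an action-value form of that result. Li et al. [2006] and Majeed and Hutter [2018] prove convergence of Q-learning under abstractions that preserve $Q^*$, and Dong et al. [2019] give regret bounds. Russo [2020] analyzes policy iteration and policy gradient under the stronger assumption that *every* aggregated policy has nearly representable values. He remarks that $Q^*$ alone does not seem to suffice for policy gradient.

The closest lower bounds are those of Krishnamurthy et al. [2025], who show that two policy-search methods amplify errors when only the optimal policy is assumed representable. The idea of a chain in which one mistake makes the next attractive goes back at least to Bertsekas and Tsitsiklis [1996], and our ladder uses it. Wang et al. [2021] prove geometric amplification for linear off-policy evaluation. Young and Sutton [2020] and Gopalan and Thoppe [2022] exhibit convergence to poor policies under approximation. The discount $1/2$ also appears in tabular Monte Carlo control; see Chen [2026] and its references.

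To our knowledge, three things are new here: the exact worst-case loss, the threshold on asymmetry, and permanent failure from the optimum when both $Q^*$ and $U^*$ are representable and the symmetric method succeeds.

## 3 BACKGROUND

### 3.1 POMDPS

We consider finite partially observable Markov decision processes (POMDPs) with rewards $R(s,a)$ and discount $\gamma\in(0,1)$. A history $h$ is an initial observation followed by action-observation pairs. Only reachable histories are considered. Termination is observed, and all values are zero afterwards.

Let $V^*$ and $Q^*$ be the optimal history values, and define
$$\operatorname{gap}(h,a)=V^*(h)-Q^*(h,a),\qquad \operatorname{Loss}(\pi)=\sup_h\big(V^*(h)-V^\pi(h)\big).$$
The difference $V^*-V^\pi$ is the expected discounted sum of gaps under $\pi$, so
$$\operatorname{Loss}(\pi)\le \frac{1}{1-\gamma}\sup_h \operatorname{gap}(h,\pi(h)).\tag{1}$$

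### 3.2 OPERATOR NOTATION

Following Baisero, Daley, and Amato [2022], write
$$B_\pi U(h,s,a)=R(s,a)+\gamma\,\mathbb E_{s',o\mid s,a}\big[U(hao,s',\pi(hao))\big],\qquad EU(h,a)=\mathbb E_{s\mid h}[U(h,s,a)].$$
The fixed point of $B_{\pi^*}$ for an optimal policy $\pi^*$ is denoted $U^*$, and $EU^*=Q^*$. The tower property gives
$$EB_\pi U(h,a)=\mathbb E_{s\mid h}[R(s,a)]+\gamma\,\mathbb E_{o\mid h,a}\big[EU(hao,\pi(hao))\big].\tag{2}$$

### 3.3 MEMORIES

A *memory* of size $n$ is a map $\phi$ from histories onto a set of $n$ values $z$.

**Definition 3.1 (Accuracy).** A memory is *$\varepsilon$-accurate* if $|Q^*(h,a)-Q^*(h',a)|\le\varepsilon$ for all $a$ whenever $\phi(h)=\phi(h')$. It is *exact* if it is $0$-accurate.

An exact memory need not predict future observations. In our examples the memory is the last observation, which is a function of the state. A table $U(z,s,a)$ is then simply a table $U(s,a)$.

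## 4 ASYMMETRIC LEARNING WITH A FIXED MEMORY

Sections 4.1 and 4.2 study updates with exact expectations and a slightly inaccurate memory. Sections 4.3 and 4.4 study sampled updates with an exact memory.

### 4.1 ASYMMETRIC ACTION-VALUE ITERATION

Let $\pi_k(z)$ maximize $Q_k(z,\cdot)$, with arbitrary tie-breaking. Let the *weights* $\mu_k(\cdot\mid z,a)$ be any distributions on $\phi^{-1}(z)$. For $\theta\in[0,1]$, consider
$$
\begin{aligned}
W_k(h,s,a)&=\theta\,U_k(h,s,a)+(1-\theta)\,Q_k(\phi(h),a),\\
U_{k+1}&=B_{\pi_k}W_k,\\
Q_{k+1}(z,a)&=\textstyle\sum_h\mu_k(h\mid z,a)\,EU_{k+1}(h,a).
\end{aligned}\tag{3}
$$
For $\theta=1$ this is AAVI with a least-squares fit of $Q$ to the memory. For $\theta=0$ it is symmetric fitted Q-iteration. A *warm start* sets $U_0=U^*$ and takes $Q_0(z,a)$ to be any average of $Q^*(\cdot,a)$ over $\phi^{-1}(z)$. Define
$$\beta_\theta=\frac{\gamma}{1-\gamma\theta},\qquad \beta=\beta_1=\frac{\gamma}{1-\gamma}.$$

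Let $G_k=\sup_h\operatorname{gap}(h,\pi_k(\phi(h)))$. Let $\sigma_k$ be the length of the smallest closed interval containing $0$ and all values of $Q^*-EU_k$.

**Lemma 4.1 (Error Recursion).** *Let the memory be $\varepsilon$-accurate and the initialization bounded. For $k\ge1$, and also for $k=0$ under a warm start,*
$$G_k\le2\varepsilon+\sigma_k,\qquad \sigma_{k+1}\le\gamma\big(\sigma_k+\theta G_k+2(1-\theta)\varepsilon\big)$$
*(proof in Appendix A.1).*

**Lemma 4.2 (Ladder).** *Let $\varepsilon>0$, $n\ge1$ and $c_\theta=2-(1-\theta)\beta_\theta\in(1,2]$. Take any*
$$\Lambda'<\frac{c_\theta\,\varepsilon}{1-\gamma}\sum_{j=0}^{n-1}\beta_\theta^{\,j}.$$
*There is a POMDP with $2n$ states and two actions whose last observation is an $\varepsilon$-accurate memory of size $n$, together with weights given by a fixed behavior policy, such that from all initial tables $U_0(s,a)$ and $Q_0(z,a)$ we have $\operatorname{Loss}(\pi_k)\ge\Lambda'$ for all large $k$ (proof in Appendix A.2).*

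**Theorem 4.3 (Exact Worst-Case Loss of AAVI).** *Let $\theta=1$ and $\varepsilon>0$. Over all two-action POMDPs, all $\varepsilon$-accurate memories of size $n$, all weights and all $k$, the supremum of $\operatorname{Loss}(\pi_k)$ under a warm start is*
$$\Lambda=\frac{2\varepsilon}{1-\gamma}\sum_{j=0}^{n-1}\Big(\frac{\gamma}{1-\gamma}\Big)^j .$$
*For each $\Lambda'<\Lambda$, there is one such instance on which all initial tables lead to loss at least $\Lambda'$ for all large $k$.*

*Proof.* Lemma 4.2 with $c_1=2$ gives the lower bounds. It covers the warm start, because $U^*$ in that example depends only on $(s,a)$.

For the upper bound, $\sigma_0=0$ and Lemma 4.1 give $\sigma_k\le\beta\max_{j<k}G_j$, where the empty maximum is $0$. Let $r_1<r_2<\cdots$ be the successive positive record values of $(G_k)$. If there are none, we are done. Otherwise
$$r_1\le2\varepsilon,\qquad r_{t+1}\le2\varepsilon+\beta r_t.\tag{4}$$
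Each record equals $\Gamma(z,a):=\sup_{h\in\phi^{-1}(z)}\operatorname{gap}(h,a)$ for some $(z,a)$. Assign the record to such a $z$.

On $\phi^{-1}(z)$, the difference $Q^*(h,0)-Q^*(h,1)$ varies by at most $2\varepsilon$. If it takes both signs, then both values $\Gamma(z,\cdot)$ are at most $2\varepsilon$. Otherwise one of them is zero. Hence a value $z$ that is assigned a record above $2\varepsilon$ is assigned no other record.

Since $r_1\le 2\varepsilon$ occupies one value of $z$, at most $n-1$ records exceed $2\varepsilon$. Applying (4) from the last record that is at most $2\varepsilon$ gives $G_k\le2\varepsilon\sum_{j<n}\beta^j$. Equation (1) completes the proof. □

The lower bound does not rely on large rewards. If $\varepsilon$ is chosen so that $\Lambda=1/(1-\gamma)$, the ladder's rewards lie in $[-1,1]$. A representation error of at most $\beta^{1-n}/2$ then causes a loss of nearly $1/(1-\gamma)$.

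### 4.2 PARTIAL ASYMMETRY

A natural repair is to mix in the symmetric target. The next result determines how much mixing is required.

**Theorem 4.4 (Asymmetry Threshold).** *Consider iteration (3) with $\varepsilon$-accurate memories, where $\varepsilon>0$.*

*(a) If $\gamma(1+\theta)<1$, then for any number of actions, any weights and any bounded initialization,*
$$\limsup_k\operatorname{Loss}(\pi_k)\le\frac{2\varepsilon}{(1-\gamma)(1-\beta_\theta)}.$$

*(b) For every $\theta$ and $n$, there is an instance with memory size $n$ on which, from all initial tables,*
$$\liminf_k\operatorname{Loss}(\pi_k)\ge\frac{\varepsilon}{1-\gamma}\sum_{j=0}^{n-1}\beta_\theta^{\,j}.$$
*This grows linearly in $n$ if $\gamma(1+\theta)=1$, and exponentially if $\gamma(1+\theta)>1$.*

*Proof.* Lemma 4.1 gives $\sigma_{k+1}\le\gamma(1+\theta)\sigma_k+2\gamma\varepsilon$. Under the hypothesis of (a),
$$\limsup_k G_k\le2\varepsilon+\frac{2\gamma\varepsilon}{1-\gamma-\gamma\theta}=\frac{2\varepsilon}{1-\beta_\theta},$$
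and (1) applies. Part (b) follows from Lemma 4.2 because $c_\theta>1$. Finally, $\beta_\theta-1$ has the same sign as $\gamma(1+\theta)-1$. □

### 4.3 ASYMMETRIC DQN

The ladder uses an inaccurate memory and a behavior policy of our choosing. We now remove both features.

**Training model.** Episodes are generated by any behavior that takes each of two actions with probability at least $\eta\in(0,1/2]$, conditionally on the entire past. This includes acting epsilon-greedily on the current table with exploration rate at least $2\eta$.

Training proceeds in rounds. The *batch* of round $k$ consists of the transitions of $N_k$ episodes whose indices are fixed in advance. Batches may overlap or coincide, so fresh data, a fixed dataset, and sliding or growing episode buffers are all allowed.

A transition $(s,a,r,s')$ with observations $z,z'$ supplies targets to the entries $U(s,a)$ and $Q(z,a)$. With $\pi$ greedy for $Q$, the targets are:

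| Method | Target for $U(s,a)$ | Target for $Q(z,a)$ |
|---|---|---|
| ADQN | $r+\gamma U(s',\pi(z'))$ | $r+\gamma U(s',\pi(z'))$ |
| Variance-reduced ADQN | $r+\gamma U(s',\pi(z'))$ | $U(s,a)$ |
| DQN | none | $r+\gamma\max_{a'}Q(z',a')$ |

Since the state determines the memory, the first two rows also describe the two state-only variants of ADQN.

**Definition 4.5 (Regular Round).** A round consists of finitely many updates. It is *$\alpha$-regular* if every entry with $M\ge1$ transitions in the batch has a number $\omega\in[\alpha,1]$ such that:

- At every moment, the entry is a convex combination of its value at the start of the round and targets of those transitions. Each target is computed from tables held earlier in the round, possibly at its start.
- The total weight of each transition is at most $2\omega/M$ at every moment, and at least $\omega/M$ at the end of the round.

Fitting the squared losses exactly against frozen target tables is $1$-regular. Section 4.4 shows that incremental updates also fit the definition.

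**The environment.** Put
$$\Delta=1-\gamma^2,\qquad\kappa=\Delta/4,\qquad L=\Big\lceil\frac1\eta\ln\frac{64}{\kappa\eta^2}\Big\rceil,$$
and assume
$$\gamma\ge0.99,\qquad\gamma^{L+1}\ge1/2.\tag{5}$$
For each $\eta$, this holds for all $\gamma$ close enough to one. For example, it holds for $\eta=0.05$ and $\gamma=0.999$. For $n\ge2$ and $1\le i\le n$, define
$$\lambda=\frac{\gamma^{L+1}}{4\Delta},\qquad v_i=\frac{\lambda^{i-n}}2,\qquad g_i=\Delta v_i,\qquad p=\frac{4g_1}{\gamma}.$$
These satisfy
$$\lambda\ge\frac1{16(1-\gamma)}>6,\qquad p\le\lambda^{-n},\qquad\gamma^{L+1}v_{i-1}=4g_i\quad(i\ge2).\tag{6}$$

The POMDP $\mathcal P_n$ has decision states $d_i$, corridor states $c_{i,1},\dots,c_{i,L}$, loop states $x_i$, and a prize state $J$. Write $c_{i,L+1}=x_i$. Each action cell below lists the reward and the successor.

| State | Observation | Action 0 | Action 1 |
|---|---|---|---|
| $d_1$ | $1$ | $-\gamma p$; $J$ with probability $p$, else $c_{n,1}$ | $-g_1$; end |
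| $d_i$, $i\ge2$ | $i$ | $0$; $c_{i-1,1}$ | $-g_i$; end |
| $c_{i,j}$, $j\le L$ | gate | $0$; $c_{i,j+1}$ | $-1$; end |
| $x_i$ | $i$ | $0$; $c_{i,L}$ | $-g_i$; $c_{i,L}$ |
| $J$ | prize | $1$; end | $0$; end |

An episode starts at $c_{n,1}$ with probability $1/2$, at $d_i$ with probability $q_i=\frac1{(n+2-i)(n+3-i)}$, and at $J$ with the remaining probability $\frac1{n+2}$.

Action $0$ is uniquely optimal everywhere. The optimal action values are $(0,-g_i)$ at observation $i$, $(0,-1)$ at the gate, and $(1,0)$ at the prize. Thus the last observation is an exact memory, and it also represents $U^*$.

Nonterminal rewards have magnitude at most $g_n\le1-\gamma$. Hence all returns lie in $[-1,1]$, and tables that start in $[-1,1]$ stay there.

**Theorem 4.6 (Permanent Failure of ADQN).** *Fix $\eta,\gamma$ satisfying (5), and $\zeta>0$. There is a constant $C=C(\eta,\gamma,\zeta)$ with the following property. Let $n\ge C$, $\alpha\in(0,1]$, $\delta\in(0,1)$ and $K=\lceil Cn^2/\alpha\rceil$. Train on $\mathcal P_n$ with $\alpha$-regular rounds, where*
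$$N_k\ge Cn^2\ln\frac{nk}{\delta}\ \text{ for all }k,\qquad\sum_{k\le K}N_k\le\delta\Big(\frac1{16(1-\gamma)}\Big)^{n}.\tag{7}$$
*With probability at least $1-2\delta$, from any initial tables in $[-1,1]$, the following hold at every moment after round $K$.*

*(a) The greedy policy of ADQN, with or without variance reduction, takes the wrong action at all observations $1,\dots,n$. Its expected return from the initial distribution is at least $1/8$ below the optimum.*

*(b) The greedy policy of DQN has loss at most $\zeta$.*

Condition (7) places no upper limit on the batches after round $K$. No amount of later data undoes the failure.

For the proof, set $f=\min\{\kappa,\zeta(1-\gamma)^2/48\}$. Call a batch of $N$ episodes *balanced* if:

- **(B1)** Every state-action pair occurs at least $q_1\eta^{L+2}N/2$ times.
- **(B2)** For all $i$ and $a$, the number of transitions from $x_i$ is at most $\kappa$ times the number from $(d_i,a)$.
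- **(B3)** At most a fraction $f$ of the transitions from $(d_1,0)$ lead to $J$.

Let $\tau=g_1/10$. A *stage* consists of $m=\lceil\ln(3/\tau)/(\alpha(1-\gamma))\rceil=O(n/\alpha)$ rounds. Here and below, constants may depend on $\eta,\gamma,\zeta$.

**Lemma 4.7 (Balance).** *For some constant $C_0$ and all large $n$, a batch of $N$ episodes is balanced with probability at least $1-C_0n\exp(-N/(C_0n^2))$ (proof in Appendix A.3).*

**Lemma 4.8 (Trap).** *Suppose the tables start in $[-1,1]$, all rounds are $\alpha$-regular, and all batches are balanced. If no transition $d_1\to J$ occurs in the batches of the first $3n+6$ stages, then at all later moments both ADQN variants have $\pi(\mathrm{gate})=0$ and $\pi(i)=1$ for every $i$ (proof in Appendix A.4).*

**Lemma 4.9 (Symmetric Stability).** *Suppose the table starts in $[-1,1]$, all rounds are $\alpha$-regular, and all batches are balanced. After one stage, DQN always satisfies $\|Q-Q^*\|_\infty\le 3(p+2f)/(1-\gamma)+\tau$ (proof in Appendix A.5).*

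*Proof of Theorem 4.6.* For $C$ large, Lemma 4.7 and a union bound over $k$ show that all batches are balanced with probability at least $1-\delta$. By (6) and (7), the first $K$ batches contain a transition $d_1\to J$ with probability at most $\delta$. We may also assume $K\ge(3n+6)m$.

Outside these two failure events, Lemma 4.8 identifies the greedy policy of ADQN. From $c_{n,1}$ it reaches $x_n$ after $L$ steps and then pays $g_n$ every second step. It therefore loses $\gamma^Lv_n\ge1/4$ from a start of probability $1/2$, which proves (a).

By Lemma 4.9 and (1), the loss of DQN is at most
$$\frac{6(p+2f)}{(1-\gamma)^2}+\frac{2\tau}{1-\gamma}.$$
The term involving $f$ is at most $\zeta/4$, and $p,\tau\to0$ as $n\to\infty$. This proves (b). □

**Why does ADQN fail?** The early data miss one exponentially rare transition, which causes an exponentially small mistake at observation $1$. DQN confines the resulting error to that scale. ADQN correctly learns that the mistake is repeated forever in the loop at $x_1$, and pays $g_2$ at $d_2$ to avoid the loop. Its memory makes it pay $g_2$ at $x_2$ as well, and so on up to level $n$. The gates keep loop states scarce in the data, so each choice is governed by the decision state. Finally, the mistake at level $n$ justifies the one at level $1$, even after the rare transition has been seen.

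### 4.4 ASYMMETRIC Q-LEARNING

The same failure affects fully incremental learning. Consider Algorithm 3 of Baisero, Daley, and Amato [2022], with tables indexed by the last observation in place of the history. In $\mathcal P_n$ the history determines the state, so the factor $\Pr(s\mid h)$ in their analysis of AQL equals one.

**Corollary 4.10 (Permanent Failure of AQL).** *Fix $\eta,\gamma,\zeta$ as in Theorem 4.6, and $w\in(1/2,1)$. Run AQL on $\mathcal P_n$ from any tables in $[-1,1]$, with exploration rate at least $2\eta$ and stepsize $t^{-w}$ throughout episode $t$. For large $n$, with probability at least $1-2^{1-n}$, its greedy policy loses at least $1/8$ in expected return at all times after $n^{O(1)}$ episodes. Under the same conditions and with the same probability, Q-learning has loss at most $\zeta$ at all those times (proof in Appendix A.6).*

These stepsizes almost surely have infinite sum and finite sum of squares, as the AQL optimality theorem requires.

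**Limitations.** Our results concern lookup tables over a fixed memory. A learned representation could separate $d_i$ from $x_i$, although neither $Q^*$ nor $U^*$ distinguishes them. Theorem 4.6 uses exponentially small action gaps and a discount close to one, and its constant $C$ is large. The lower bounds apply to the stated updates, not to every way of using privileged information.

## 5 CONCLUSIONS

Representing the optimal values is enough for symmetric value learning with a fixed memory, but not for its asymmetric counterpart. With two actions and a warm start, each additional memory value can multiply an error by $\gamma/(1-\gamma)$, and Theorem 4.3 gives the exact worst case. Mixing in symmetric targets restores a bound independent of memory size precisely when $\gamma(1+\theta)<1$. With sampled data and a discount close to one, the amplification can turn a temporary error into a permanent one. An extension of the AQL guarantee to compressed histories must therefore assume more than representability of $Q^*$ and $U^*$, or change the update.

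## A PROOFS

### A.1 PROOF OF LEMMA 4.1 (ERROR RECURSION)

Let $e_k=Q^*-EU_k$, and let $[-e^-,e^+]$ be the interval defining $\sigma_k$. Since $Q_k(z,a)$ averages $EU_k(\cdot,a)$ over $\phi^{-1}(z)$, accuracy gives
$$-\varepsilon-e^-\le Q^*(h,a)-Q_k(\phi(h),a)\le\varepsilon+e^+.\tag{8}$$
Applying (8) to an optimal action and to the greedy action gives $G_k\le2\varepsilon+\sigma_k$.

By (2), $e_{k+1}(h,a)=\gamma\,\mathbb E_{o\mid h,a}[F(hao)]$. Here $F=0$ at termination, and otherwise, with $a'=\pi_k(\phi(h))$,
$$F(h)=\theta\big(\operatorname{gap}(h,a')+e_k(h,a')\big)+(1-\theta)\Big(\max_aQ^*(h,a)-\max_aQ_k(\phi(h),a)\Big).$$
The bounds in (8) also hold for the difference of maxima. Therefore
$$-e^--(1-\theta)\varepsilon\le F\le e^++\theta G_k+(1-\theta)\varepsilon.$$
This interval contains $0$, and multiplying its length by $\gamma$ gives the bound on $\sigma_{k+1}$. □

### A.2 PROOF OF LEMMA 4.2 (LADDER)

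Fix $\rho\in(0,1)$. In this proof only, let $g_0=0$ and $g_i=\rho(c_\theta\varepsilon+\beta_\theta g_{i-1})$. The states $d_i$ and $x_i$ both emit observation $i$, for $1\le i\le n$.

- At $x_i$, action $a\in\{0,1\}$ earns $-ag_i$ and stays at $x_i$.
- At $d_i$, action $0$ earns $-\varepsilon$ and moves to $x_{i-1}$, or terminates if $i=1$.
- At $d_i$, action $1$ earns $\varepsilon-g_i$ and terminates.

An episode chooses $i$ uniformly and starts at $x_i$ with a small probability $\nu$, and otherwise at $d_i$. After one step the history determines the state. Thus $U^*(x_i,\cdot)=(0,-g_i)$ and $U^*(d_i,\cdot)=(-\varepsilon,\varepsilon-g_i)$. At any history ending in $i$, the vector $Q^*$ is a mixture of these two. Hence the memory is $\varepsilon$-accurate.

Let the weights be the discounted visitation frequencies of the policy that always takes action $0$ with probability $\nu$. Then, for $k\ge1$,
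$$Q_k(i,a)=w_iU_k(d_i,a)+(1-w_i)U_k(x_i,a),$$
where $w_i$ does not depend on $a$. The discounted mass of $d_i$ is $(1-\nu)/n$, and that of $x_i$ is at most $2\nu/(n(1-\gamma))$. So $w_i\to1$ as $\nu\to0$.

Both actions at $x_i$ have the same successor. Consequently,
$$Q_{k+1}(i,1)-Q_{k+1}(i,0)=-g_i+w_i\big(2\varepsilon-\gamma W_k(x_{i-1},\pi_k(i-1))\big),\tag{9}$$
where the $W_k$ term is absent for $i=1$. If $\pi_k(i)=1$ for all large $k$, then eventually
$$W_{k+1}(x_i,1)=-g_i+(1-\theta)w_i\varepsilon+\gamma\big(1-(1-\theta)w_i\big)W_k(x_i,1).$$
This recursion is a contraction, so $W_k(x_i,1)\to-u_i$, where
$$u_i=\frac{g_i-(1-\theta)w_i\varepsilon}{1-\gamma+\gamma(1-\theta)w_i}.$$

Put $u_0=0$ and $D_i=-g_i+w_i(2\varepsilon+\gamma u_{i-1})$. As $\nu\to0$, we have $D_1\to2\varepsilon-\rho c_\theta\varepsilon>0$. For $i\ge2$,
$$D_i\to-g_i+c_\theta\varepsilon+\beta_\theta g_{i-1}=(1/\rho-1)g_i>0.$$
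Fix $\nu$ so that every $D_i$ is positive. This choice does not depend on the initial tables.

By induction on $i$, expression (9) converges to $D_i$, and so $\pi_k(i)=1$ for all large $k$. At a history that identifies $x_n$, the loss is then $g_n/(1-\gamma)$. This exceeds $\Lambda'$ when $\rho$ is close enough to one. □

### A.3 PROOF OF LEMMA 4.7 (BALANCE)

All per-episode bounds below hold conditionally on the earlier episodes. We use the conditional Chernoff bound: if each of $N$ successive events has conditional probability at least $q$, then fewer than $qN/2$ occur with probability at most $e^{-qN/8}$.

An episode visits any given state-action pair with probability at least $q_1\eta^{L+2}$. It visits $(d_i,a)$ with probability at least $q_i\eta$. The Chernoff bound therefore gives (B1), and gives at least $q_i\eta N/2$ transitions from each $(d_i,a)$.

Let $X$ count the visits to $x_i$ in one episode. Corridor $i$ is entered with probability at most $4q_i$, because $q_{i+1}\le2q_i$ for $i<n$ and $1/2+q_1\le4q_n$. The first visit to $x_i$ requires passing $L$ gates, and each further visit requires one more. Hence
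$$\Pr(X\ge t)\le u(1-\eta)^{t-1}\quad(t\ge1),\qquad u:=\kappa\eta^2q_i/16\ge4q_i(1-\eta)^L.$$
Summing the tail gives
$$\mathbb E\,e^{\eta X/2}\le1+u\,\frac{e^{\eta/2}-1}{1-e^{-\eta/2}}=1+ue^{\eta/2}\le e^{2u}.$$
By iterated conditioning and Markov's inequality, the batch contains at least $\kappa q_i\eta N/2$ visits to $x_i$ with probability at most
$$\exp\big(2uN-\kappa\eta^2q_iN/4\big)=\exp(-\kappa\eta^2q_iN/8).$$
This gives (B2).

For large $n$ we have $p\le f\eta^2/16$. The same calculation then gives (B3), with $f$ in place of $\kappa$, with $i=1$, and with $X$ the indicator of a transition $d_1\to J$. There are $O(n)$ events in total, and $q_i\ge q_1=\Omega(n^{-2})$. A union bound finishes the proof. □

### A.4 PROOF OF LEMMA 4.8 (TRAP)

**An averaging fact.** Fix an entry, and numbers $y\ge-2$ and $b\ge0$. Suppose that, from the start of some round, all targets used for the entry are at most $y+b$. Suppose also that in each batch they are at most $y$, except for a fraction at most $\chi$ of the entry's transitions. Then, after one stage and for as long as these conditions persist,
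$$\text{entry}\le y+4\chi b+\tau.\tag{10}$$

To see this, let $S\ge\omega\ge\alpha$ be the total target weight at the end of a round. Exceptional transitions have weight at most $2\chi\omega\le2\chi S$. Thus the positive excess of the entry over $y+2\chi b$ is multiplied by at most $1-\alpha$ in each round, and is at most $\tau$ after one stage. Within a round, exceptional transitions have weight at most $2\chi$, so they add at most another $2\chi b$. The mirror statement holds for lower bounds.

We say that one property *leads to* another within $j$ stages if the following holds. Whenever the first holds from the start of a round until just before a moment $T$, the second holds from $j$ stages after that start up to and including $T$. The endpoint can be included in the implications below because targets use earlier tables.

**Step 1: the gate opens.** The $U$-targets at corridor states are at least $-\gamma$ for action $0$, and equal $-1$ for action $1$. Apply (10) and its mirror with $b=0$, first to $U$ and then to $Q$. After stage 2, both variants always satisfy
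$$Q(\mathrm{gate},0)\ge-\gamma-2\tau>-1+2\tau\ge Q(\mathrm{gate},1),$$
since $\tau\le(1-\gamma)/10$. From then on $\pi(\mathrm{gate})=0$.

**Step 2: the loops are evaluated.** Let *block $i$* consist of the entries $U(c_{i,j},0)$ for $j\le L$ and the two entries $U(x_i,a)$. With the gate open, their targets involve only entries of the same block. Their values under $\pi(i)=1$ are
$$\bar U(c_{i,j},0)=-\gamma^{L+1-j}v_i,\qquad\bar U(x_i,0)=-\gamma^2v_i,\qquad\bar U(x_i,1)=-v_i.$$

Let $e\ge0$. If $\bar U-e\le U\le e$ on the block, then its targets satisfy the same inequalities with $\gamma e$, whichever action $\pi(i)$ is. If $\pi(i)=1$ and $U\le\bar U+e$, then its targets are at most $\bar U+\gamma e$. In each case the violation never exceeds its starting value within a round, and is multiplied by at most $1-\alpha(1-\gamma)$ by the end of the round.

It follows that, after stage 3,
$$\text{all entries of block }i\text{, and all targets of transitions from }x_i\text{, lie in }[-v_i-\tau,\ \tau].\tag{11}$$
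It also follows that, with the gate open, $\pi(i)=1$ leads within one stage to
$$U(c_{i,1},0)\le-\gamma^Lv_i+\tau.\tag{12}$$

**Step 3: the wrong action stays cheap.** After stage 1, the $Q$-targets from $(d_i,1)$ are at least $-g_i-\tau$ in both variants. By (B2) and (11), the mirror of (10) applies with $\chi=\kappa$ and $b=v_i$. Since $4\kappa v_i=g_i$, after stage 4 we always have
$$Q(i,1)\ge-2g_i-2\tau\ge-2.2\,g_i.\tag{13}$$
The remaining steps concern moments after stage 4.

**Step 4: mistakes propagate.** Suppose that
$$\text{all }U\text{-targets from }(d_i,0)\text{ are at most }-4g_i+\tau.\tag{14}$$
Within one stage, the corresponding $Q$-targets are at most $-4g_i+2\tau$ in both variants. Targets from $x_i$ are at most $\tau$ by (11). Apply (10) with $\chi=\kappa$ and $b=4g_i$. Within a second stage,
$$Q(i,0)\le-4g_i+4\Delta g_i+3\tau<-3g_i,$$
using $\Delta\le1/50$. By (13), condition (14) therefore leads to $\pi(i)=1$ within two stages.

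For $i\ge2$, inequality (12) at level $i-1$ implies (14), by (6). So $\pi(i-1)=1$ leads to $\pi(i)=1$ within three stages.

For $i=1$, and while the batches contain no transition $d_1\to J$, the $U$-targets from $(d_1,0)$ equal $-4g_1+\gamma U(c_{n,1},0)$. They satisfy (14) by (11). By induction on $i$, we have $\pi(i)=1$ from the end of stage $3i+3$ through the end of stage $3n+6$.

**Step 5: the mistakes sustain one another.** Now allow transitions $d_1\to J$, and suppose $\pi(n)=1$. By (12) and (5), within one stage the $U$-targets of transitions $d_1\to c_{n,1}$ are at most $-1/4+\tau$. Use (B3) and (10), with $\chi=\kappa$ and $b=2$. Within a second stage,
$$U(d_1,0)\le-1/4+2\Delta+2\tau.$$

For $Q(1,0)$, treat as exceptional both the transitions to $J$ and those from $x_1$. They form a fraction at most $2\kappa$. Applying (10) with $b=2$ gives, within a third stage,
$$Q(1,0)\le-1/4+6\Delta+3\tau<-1/8<-2.2\,g_1.$$
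By (13), $\pi(n)=1$ leads to $\pi(1)=1$ within three stages.

Thus, around the cycle $1\to2\to\cdots\to n\to1$, the wrong action at each level leads to the wrong action at the next within three stages. All levels are wrong from the end of stage $3n+3$ through the end of stage $3n+6$. Suppose some level first became right at a later moment $T$. Its predecessor was wrong for at least three stages, until just before $T$, which forces that level to be wrong at $T$. This is a contradiction. □

### A.5 PROOF OF LEMMA 4.9 (SYMMETRIC STABILITY)

Evaluated at $Q^*$, each target equals the optimal value of its entry, except for transitions from $(d_1,0)$. For those, the discrepancy has magnitude at most $p$ if the successor is $c_{n,1}$, and at most $1$ if it is $J$.

Let $\xi=p+2f$. By (B3), the weighted discrepancy of an entry is at most $\xi$ at every moment. At the end of a round it is at most $S\xi$, where $S\ge\alpha$ is the total target weight.

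Let $e$ be the larger of $2\xi/(1-\gamma)$ and the error $\|Q-Q^*\|_\infty$ at the start of a round. Since $\gamma(e+\xi)\le e$, induction over the updates shows that the error stays at most $e+\xi$ during the round. At its end, each entry has error at most
$$(1-S)e+S\big(\gamma(e+\xi)+\xi\big)\le e-\alpha\big((1-\gamma)e-2\xi\big).$$
So $e-2\xi/(1-\gamma)$ is multiplied by at most $1-\alpha(1-\gamma)$ in each round, and is at most $\tau$ after one stage. Adding the within-round allowance $\xi$ gives the claim. □

### A.6 PROOF OF COROLLARY 4.10 (PERMANENT FAILURE OF AQL)

Constants here may also depend on $w$. Begin the first round at episode $t_1=\lceil n^{4/w}\rceil$, when the tables still lie in $[-1,1]$. Let round $k$ consist of the
$$N_k=\big\lfloor t_k^w/(8(L+3))\big\rfloor$$
episodes starting at $t_k$, and put $t_{k+1}=t_k+N_k$.

*Balanced rounds are regular.* An episode with $X$ visits to loop states has at most $1+L+2X$ transitions. By (B2), a balanced batch therefore has at most $(L+3)N_k\le t_k^w/8$ transitions.

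Put $u=t_k^{-w}$. The stepsizes in the round lie in $[8u/9,u]$. Every transition thus has weight at most $u$ at all moments, and final weight at least $(8u/9)(1-1/8)\ge u/2$. For an entry with $M$ transitions, take $\omega=uM/2\le1$. By (B1), $\omega=\Omega(n^{-2})$. Hence balanced rounds are $\alpha$-regular with $\alpha=\Theta(n^{-2})$, and $K=O(n^4)$.

*Condition (7) holds with $\delta=2^{-n}$.* For large $n$ we have $t_k\ge k$, so
$$N_k=\Omega\big(\max\{n^4,k^w\}\big)=\Omega\big(n^{7/2}k^{w/8}\big).$$
This gives the first inequality in (7) for all $k$. By concavity, $t_{k+1}^{1-w}\le t_k^{1-w}+1$. Hence $t_{K+1}=n^{O(1)}$, which is below $2^{-n}6^n$ for large $n$. This gives the second inequality.

As in the proof of Theorem 4.6, with probability at least $1-2\delta$ all batches are balanced and the first $K$ contain no transition $d_1\to J$. On that event all rounds are regular, so Lemmas 4.8 and 4.9 give the two conclusions from episode $t_{K+1}$ onward. □
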